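# Where Does eTSSO Sample? An Arcsine Law Caused by the Winner's Curse

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended Two-Stage Sequential Optimization algorithm (eTSSO) of Pedrielli, Wang and Ng selects points by a modified expected improvement and divides a growing budget among them by optimal computing budget allocation. We ask where these points go, and answer under the algorithm's own Gaussian process model, in every dimension. Almost surely, their empirical distribution converges to the product arcsine law, which depends neither on the objective nor on the noise. The cause is the downward bias of the lowest sample mean, against which improvement is measured. If that mean is replaced by the kriging prediction at the same point, and the minimizer is not a vertex of the domain, all but polylogarithmically many points gather at the minimizer. We also determine the exact logarithmic rate at which eTSSO learns the objective. In one dimension, its largest prediction standard error after $W$ replications is $W^{-1/2+o(1)}$. After the replacement, it decays more slowly than any power of $W$.

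**Keywords:** Simulation-Optimization; eTSSO; Expected Improvement; Incumbent; Equilibrium Measure

## 1 Introduction and Motivation

When an objective can only be estimated by expensive simulations, a kriging metamodel is often used to decide where to simulate next. The standard criterion is the expected improvement (EI) over a current best value, called the incumbent (Jones et al., 1998). One expects such a search to concentrate eventually on good solutions.

Two lines of theory bear on this expectation. Without noise, Vazquez and Bect (2010) prove density of the design for rough covariances, and Bull (2011) gives rates. Wang et al. (2026a) exhibit linear cumulative regret for a Matérn covariance. For the Gaussian covariance, Yarotsky (2013) gives an example in which the whole design converges to the minimizer. With noise and finitely many alternatives, EI samples the inferior ones only logarithmically often (Ryzhov, 2016). On a continuum, Wang et al. (2025) prove sublinear regret for posterior-mean incumbents and conjecture that the best observation may fail to give it.

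The Two-Stage Sequential Optimization algorithm (TSSO) of Quan et al. (2013) belongs to neither line. Its *modified* EI combines the noisy kriging mean with the noise-free kriging variance, and it resamples old points by Optimal Computing Budget Allocation (OCBA; Chen et al., 2000). Pedrielli et al. (2020) add an adaptive budget to obtain eTSSO. Their rate analysis assumes that noise-free EI converges linearly, which does not follow from the polynomial bound they cite. We do not use that analysis.

Two incumbents appear in this literature. Equation (13) of Pedrielli et al. (2020) uses the lowest sample mean. Quan et al. (2013) use the kriging prediction at the point with the lowest sample mean. The two are sometimes treated as the same rule (Wang et al., 2026b, Section 2.1).

We ask what the limiting distribution of eTSSO's design is. The two incumbents give opposite answers, summarized below for a total of $W$ replications. The last column assumes that the minimizer is not a vertex.

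| | Sample-mean incumbent | Kriging incumbent |
|---|---|---|
| Limiting design | product arcsine law | point mass at the minimizer |
| Largest standard error, $d=1$ | $W^{-1/2+o(1)}$ | at least $\exp(-(\log W)^{1/2+o(1)})$ |
| Largest standard error, $d\ge2$ | $\exp(-(\log W)^{1/d+o(1)})$ | at least $\exp(-(\log W)^{1/(d+1)+o(1)})$ |

The mechanism is a winner's curse. Exploitation creates many nearly identical points, and one of them ends up with a sample mean below the minimum of the metamodel. The modified EI then selects points essentially by their variance. The difficulty is to prove that this persists although the budget doubles at each iteration and OCBA concentrates on the lucky points.

To our knowledge, the limiting design has not been identified for either incumbent. The closest work on incumbents is Wang et al. (2025, 2026b), which bounds regret for EI with the full posterior variance and no reallocation stage. The closest work on the limit is Bos and De Marchi (2011), on univariate points that maximize a Gaussian kernel determinant. Our determinant comparisons follow the spirit of DeVore et al. (2013), and the passage from a polynomial inequality to a limit law follows Bos et al. (2011).

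Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background: Stochastic kriging and the modified expected improvement

We minimize $f$ over $\mathbb X=[-1,1]^d$, using the covariance
$$K(x,x')=\exp\Big(-\sum_{l=1}^d\phi_l\,(x^{(l)}-x'^{(l)})^2\Big),\qquad \phi_l>0 .$$
At time $t$ there are $t$ design points. Point $x_i$ has noise variance $\sigma_i^2=\sigma^2(x_i)$, has received $N_{i,t}$ replications, and has sample mean $\bar y_{i,t}$. Put $\mathbf c_t(x)=(K(x,x_i))_i$, $\mathbf K_t=(K(x_i,x_j))_{i,j}$ and $\Sigma_t=\operatorname{diag}(\sigma_i^2/N_{i,t})$. The stochastic kriging predictor and its variance (Ankenman et al., 2010) are
$$\mu_t=\mathbf c_t^T(\mathbf K_t+\Sigma_t)^{-1}\bar{\mathbf y}_t,\qquad v_t^2=1-\mathbf c_t^T(\mathbf K_t+\Sigma_t)^{-1}\mathbf c_t .$$
The *extrinsic* variance $s_t^2$ is obtained from $v_t^2$ by deleting repeated locations and setting $\Sigma_t=0$.

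Let $\Psi(a,s)=E(a+sZ)_+$, with $Z$ standard normal. The modified EI is
$$T_t(x)=\Psi\big(y_t-\mu_t(x),\,s_t(x)\big).$$
As is customary, the positive part is taken inside the expectation. If $b$ indexes the lowest sample mean, the two incumbents are
$$\text{(S)}\quad y_t=\bar y_{b,t},\qquad\qquad\text{(K)}\quad y_t=\mu_t(x_b).$$

## 3 eTSSO Algorithm

We study the main loop of Algorithm 1 of Pedrielli et al. (2020), run indefinitely, with iterations numbered by the size of the design. Start from $N_0$ points with $r\ge1$ replications each, and set $B_{N_0}=r$. Iteration $t+1$ has three steps.

1. **Search.** Choose $x_{t+1}\in\arg\max_{\mathbb X}T_t$ and replicate it $r$ times.
2. **Budget.** Set
$$B_{t+1}=\max\Big\{\Big\lfloor B_t\Big(1+\frac{\hat\sigma_t^2}{\hat\sigma_t^2+\hat s_t^2}\Big)\Big\rfloor,\ t+1\Big\}.$$
3. **Evaluation.** Give every point one replication. Divide the rest of $B_{t+1}$, rounding up or down, in proportion to the OCBA weights
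$$n_i=\frac{\sigma_i^2}{(\bar y_i-\bar y_b)^2}\quad(i\ne b),\qquad n_b=\sigma_b\Big(\sum_{i\neq b}\frac{n_i^2}{\sigma_i^2}\Big)^{1/2}.$$
These weights use the sample means available at the end of step 1.

Ties are broken measurably. If step 1 selects an old location, it is recorded as a new point with its own sample mean. This convention ensures that the maximum exists.

The four variants of eTSSO differ in which intrinsic variance $\hat\sigma_t^2$ and extrinsic variance $\hat s_t^2$ they use. Our results cover all four.

## 4 eTSSO Asymptotic behavior

The analysis has three parts.

- **Part 1:** OCBA frequently spreads its budget evenly, the metamodel is consistent, and selected points obey a variance bound (Lemmas 1–3).
- **Part 2:** exploiting steps form few clusters, and large clusters produce the winner's curse (Lemmas 4–6).
- **Part 3:** these facts determine the limiting designs and the rates (Lemma 7 and Theorems 1–3).

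### 4.1 Notation and Terminology

Let $W_t=\sum_iN_{i,t}$, $\bar s_t=\max s_t$ and $\bar v_t=\max v_t$. Let $\hat x_t$ minimize $\mu_t$, and define
$$g_t=\mu_t(x_{t+1})-\min\mu_t,\qquad D_t=(\min\mu_t-y_t)_+ .$$
Thus $g_t$ is small when the search exploits, and $D_t>0$ when the incumbent lies below the entire metamodel.

We write $\mathbb I_k$ for the integers in $(k/2,k]$, put $m=(d!\,k)^{1/d}$, and denote the product arcsine law by
$$\omega(dx)=\prod_{l=1}^d\frac{dx^{(l)}}{\pi\sqrt{1-(x^{(l)})^2}} .$$
All statements about the algorithm hold almost surely. Positive constants $c,C$ may depend on the sample path.

**Definition 1.** Given $\kappa>0$, iteration $t$ is *balanced* if $N_{i,t}\ge\kappa B_t/t$ for all $i\le t$. It is *regular* if $(t-\sqrt{\log t},t]$ contains a balanced iteration.

### 4.2 Main Results

**Assumption 1.** $f$ is a centered Gaussian process with known covariance $K$.

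**Assumption 2.** Replication $j$ at $x_i$ equals $f(x_i)+\sigma_i\xi_{ij}$. The $\xi_{ij}$ are independent standard normal variables, independent of $f$. The function $\sigma$ is known, and $0<\underline\sigma\le\sigma\le\bar\sigma<\infty$.

**Assumption 3.** The initial design is fixed, and two of its points differ in every coordinate. The budget inputs are functions of past data with $\underline\sigma\le\hat\sigma_t\le\bar\sigma$ and $0\le\hat s_t\le\bar s_t$.

A new point has few replications, so it often appears best by a wide margin. OCBA then treats all other points alike. This gives the first lemma, which, like the second, holds for either incumbent.

**Lemma 1.** *For some $\kappa>0$, the interval $(t-\log^3t,t]$ contains a balanced iteration for all large $t$, and only $o(k/\log^2k)$ iterations $t\le k$ are not regular.*

**Lemma 2.** *We have $\bar s_t\to0$, $\mu_t\to f$ in $C^5(\mathbb X)$, and $\log_2W_t\sim t$. The minimizer $x^*$ of $f$ is unique, and the Hessian of $f$ at $x^*$ is positive definite along the relatively open face $F$ containing it. Moreover $\hat x_t\to x^*$, and for large $t$,*
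$$\hat x_t\in F,\qquad \mu_t(x)-\mu_t(\hat x_t)\ge c|x-\hat x_t|^2\quad(x\in\mathbb X).\tag{1}$$

The interior of $\mathbb X$ counts as a face. The next lemma separates the two incumbents.

**Lemma 3.** *For large $t$:*

*(a) for either incumbent, $s_t(x_{t+1})\ge c\,\bar s_t\min(1,g_t+D_t)$;*

*(b) under (K), if $x^*$ is not a vertex, $s_t(x_{t+1})\ge c\,g_t/\sqrt t$.*

The main geometric fact is deterministic. Successive convex models that nearly agree at earlier minimizers have very few distinguishable minimizers.

**Lemma 4.** *There are $\eta\in(0,1/2)$ and $C$, depending only on $d$, with the following property. Let $U$ be a ball of dimension at most $d$ and diameter at most $\eta$. Let $\psi_1,\dots,\psi_n$ satisfy $\|\nabla^2\psi_a-\mathrm{Id}\|\le\eta$ and $\|\psi_a-\psi_b\|_{C^5}\le1$ on $U$. Let $z_a\in U$ be a critical point of $\psi_a$, and let these points be at least $e^{-L}$ apart, where $L\ge2$. Suppose that, whenever $a<a'<b<b'$,*
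$$|(\psi_{b'}-\psi_b)(z_a)-(\psi_{b'}-\psi_b)(z_{a'})|\le\eta\,|z_a-z_{a'}|\,|z_b-z_{b'}|.\tag{2}$$
*Then $n\le C(\log L)^d$.*

**Lemma 5.** *Consider either incumbent. For all large $k$ and all $1\le\ell\le10k$, the points $x_{t+1}$ with $t\in\mathbb I_k$ and $g_t\le e^{-\ell}$ are covered by $C\log^{d+4}k$ balls of radius $Ce^{-c\ell}$ centered in $\mathbb X$. For $0<\delta<1$, the number of these points with $s_t(x_{t+1})\ge\delta$ is at most*
$$C(\log k)^{d+4}\big(1+\ell^{-1}\log(1/\delta)\big)^d.\tag{3}$$

**Lemma 6 (Winner's curse).** *Under (S), for large $k$, at most $k^{0.95}$ regular iterations $t\in\mathbb I_k$ have both $g_t\le e^{-10k}$ and $D_t<e^{-2k}$.*

Together these lemmas show that exploitation is rare under (S).

**Lemma 7.** *Under (S), only $o(k/\log k)$ iterations $t\le k$ have $g_t\le e^{-\sqrt m}$. For every $\eta,\gamma\in(0,1)$ and all large $k$, every polynomial $p$ of degree at most $(1-\eta)m$ satisfies*
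$$\|p\|_\infty\le e^{\gamma m}\max_{i\le k}|p(x_i)|.\tag{4}$$

**Theorem 1 (Arcsine law).** *Under (S), $k^{-1}\sum_{i\le k}\delta_{x_i}$ converges weakly to $\omega$.*

A box around the minimizer therefore receives the same limiting share of points as it would if it contained the maximizer.

**Theorem 2 (Rates).** *Under (S),*
$$\log\frac1{\bar v_k}\sim\begin{cases}\tfrac12\log W_k,&d=1,\\[2pt] \tfrac1{2d}\,(d!\log_2W_k)^{1/d}\log\log W_k,&d\ge2,\end{cases}$$
*and $|\hat x_k-x^*|\le\bar v_k^{\,1-o(1)}$.*

The proof shows that no design with $k$ points and $W_k$ replications has a better logarithmic rate for $\bar v_k$.

**Theorem 3 (Kriging incumbent).** *Under (K), on the event that $x^*$ is not a vertex, only $O(\log^{2d+6}k)$ of the first $k$ points lie outside any fixed neighborhood of $x^*$. Furthermore,*
$$\log\frac1{\bar v_k}\le C(\log W_k)^{1/(d+1)}(\log\log W_k)^{2d+6}.$$

## 5 Conclusions

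The incumbent decides the long-run behavior of eTSSO, while the choice among the four budget rules does not. With the lowest sample mean, the algorithm builds a design for global approximation. With the kriging prediction, it concentrates at the minimizer and learns the rest of the surface much more slowly.

These results are asymptotic, and $k$ grows only logarithmically with the budget. Like the analysis of Pedrielli et al. (2020), they assume known covariance and noise parameters. We also take the constant mean as known. Our location bound concerns the minimizer of the predictor, whereas their algorithm reports a sampled point. Theorem 3 concerns global accuracy and does not show that (K) locates $x^*$ more slowly. We have not determined the exact location rate for $d\ge2$, or whether the exponent $1/(d+1)$ is sharp.

## APPENDIX: Proofs

### Preliminaries

**Budgets.** Put $\varepsilon_t=B_t^{-1/2}$. Step 2 gives $(1+c)B_t\le B_{t+1}\le2B_t$ for large $t$. Hence $B_t\le W_t\le CB_t\le C2^t$, and $e^{-k}\le\varepsilon_t\le e^{-ck}$ for $t\in\mathbb I_k$ and large $k$.

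**Posterior.** All decisions depend only on past data. Thus, given the data at time $t$, $f$ is Gaussian with mean $\mu_t$ and variance $v_t^2$. By Borel–Cantelli, for large $t$ and all $i\le t$,
$$|\mu_t(x_i)-f(x_i)|\le3\sqrt{\log t}\;v_t(x_i),\qquad v_t(x_i)\le\sigma_i/\sqrt{N_{i,t}}.\tag{5}$$
Let $H$ be the reproducing kernel Hilbert space of $K$. The posterior standard deviation of a value or derivative $\mathcal Lf$ has the usual variational form
$$\sup\Big\{\mathcal Lu:\ \|u\|_H^2+\sum_iN_{i,t}\,u(x_i)^2/\sigma_i^2\le1\Big\}.\tag{6}$$

**Expansion of the covariance.** Let $G=K(\cdot,0)$. The functions $e_\alpha=G\,(2\phi)^{\alpha/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $H$ (Steinwart et al., 2006). By the multinomial theorem, on bounded subsets of $\mathbb C^d$,
$$\sum_{|\alpha|\ge j}|e_\alpha(x)|^2\le(C|x|^2)^j/j!\qquad(j\ge1).\tag{7}$$
By stationarity, this expansion can be centered at any point. Expanding in products of Chebyshev polynomials gives, for $j\ge1$ and $\deg p\le j$,
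$$\|Gp\|_H\le C^j\sqrt{j!}\,\|p\|_{L^2(\omega)},\qquad\|p\|_\infty\le Cj^{d/2}\|p\|_{L^2(\omega)}.\tag{8}$$

Let $1\ge\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of the embedding $H\to L^2(\omega)$. There are $\binom{j+d}{d}\sim j^d/d!$ monomials of degree at most $j$. So (7), (8) and the min–max principle give
$$\log(1/\lambda_k)\sim\tfrac12m\log m.\tag{9}$$
Conditioning on $t$ exact values removes a projection of rank at most $t$. Therefore
$$\bar s_t^2\ge\int s_t^2\,d\omega\ge\lambda_{t+1}^2.\tag{10}$$

**Counting in a ball.** For $\ell\ge1$ and $0<\delta<1$, let a ball of radius $Ce^{-c\ell}$ contain $n$ points $x_{t+1}$ with $s_t(x_{t+1})\ge\delta$. Then
$$n\le C\big(1+\ell^{-1}\log(1/\delta)\big)^d.\tag{11}$$
Indeed, their Gram determinant is a product of conditional variances, so it is at least $\delta^{2n}$. Suppose $n\ge2$ and take $j=\lfloor(n/2)^{1/d}\rfloor$. By (7), the Gram matrix is the sum of two positive semidefinite matrices, one of rank at most $n/2$ and one of trace at most $Cne^{-2c\ell j}$. Its own trace is $n$. Apply the arithmetic–geometric mean inequality separately to the smaller and larger halves of its eigenvalues. This gives $\delta^4\le Ce^{-2c\ell j}$, and (11) follows.

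### Proof of Lemma 1

Let $\bar\xi_i(n)$ be the mean of $\xi_{i1},\dots,\xi_{in}$. The exponential martingale inequality gives
$$P\Big(\sup_{n\ge j}|\bar\xi_i(n)|>\delta\Big)\le2e^{-j\delta^2/2}.\tag{12}$$
It suffices to work on the event $\max f-\min f\le M$, for each integer $M$. Put $M'=(M+\bar\sigma+1)/\underline\sigma$ and
$$A_{t,t}=\{-M'-1\le\bar\xi_t(r)\le-M'\},\qquad A_{i,t}=\Big\{\sup_{n\ge(t-i)/2}|\bar\xi_i(n)|\le1\Big\}\quad(i<t).$$
When the weights of a late iteration $t$ are computed, point $i<t$ has at least $(t-i)/2$ replications. On $A_t=\bigcap_{i\le t}A_{i,t}$, the new point therefore has the lowest mean, and all gaps lie in $[1,C]$. Hence $n_i\asymp1$ for $i<t$ and $n_t\asymp\sqrt t$. The iteration is then balanced, with $\kappa$ depending only on $M$ and the model.

Divide $(t-L^2,t]$ into $L$ blocks of length $L$. As $u$ runs over their right endpoints, the events $\bigcap_{u-L<i\le u}A_{i,u}$ are independent. By (12), their probabilities are bounded below by a positive convergent product that does not depend on $L$. Also $P(\bigcup_{i\le u-L}A_{i,u}^c)\le Ce^{-L/4}$. So the probability that no $A_u$ occurs in $(t-L^2,t]$ is at most $Ce^{-cL}$.

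Taking $L=\lfloor\log^{3/2}t\rfloor$ proves the first claim by Borel–Cantelli. Taking $L=\lfloor\log^{1/4}t\rfloor$ shows that $\sum_t t^{-1}(\log t)^2\,\mathbf 1\{t\text{ not regular}\}<\infty$. Kronecker's lemma gives the second claim. ∎

For large $k$, $t\in\mathbb I_k$ and $i\le t-\log^3k$, it follows that $N_{i,t}\ge\kappa2^{-\log^3k}B_t/k$. With (5), this gives
$$\sigma_i/\sqrt{N_{i,t}}+|\mu_t(x_i)-f(x_i)|\le\varepsilon_te^{\log^3k}.\tag{13}$$

### Proof of Lemma 2

The sequence $\mu_t$ is a closed martingale in the separable Banach space $C^5(\mathbb X)$, so it converges there to some $\mu_\infty$. Every point is replicated at every iteration, so (5) gives $\mu_\infty(x_i)=f(x_i)$ for all $i$.

Along balanced iterations, (12) gives $\max_i|\bar y_{i,t}-f(x_i)|\to0$. Along them, either incumbent therefore tends to $\inf_if(x_i)$, while $\mu_t(x_{t+1})=f(x_{t+1})+o(1)$. By compactness, $s_t(x_{t+1})\le C\min_{i\le t}|x_{t+1}-x_i|\to0$. Hence, along these iterations,
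$$\Psi(-C,\bar s_t)\le T_t(x_{t+1})\le(y_t-\mu_t(x_{t+1}))_++s_t(x_{t+1})\to0 .$$
Since $\bar s_t$ is nonincreasing, it tends to zero. Thus $B_{t+1}/B_t\to2$ and $\log_2W_t\sim t$.

For each $j$ we have $\limsup_tv_t(x)\le s_j(x)$. So $E(\mu_t(x)-f(x))^2=Ev_t(x)^2\to0$, and $\mu_\infty=f$.

A continuous Gaussian process on a compact set, whose increments between distinct points have positive variance, has a unique minimizer (Kim and Pollard, 1990, Lemma 2.6). A smooth Gaussian field with jointly nondegenerate first and second derivatives is a Morse function on a rectangle (Adler and Taylor, 2007, Section 11.3). In particular, the Hessian at $x^*$ is positive definite along $F$, and the inward derivatives normal to $F$ are strictly positive.

For large $t$, both properties hold uniformly for $\mu_t$ on a fixed neighborhood of $x^*$. Outside that neighborhood, $\mu_t-\min\mu_t$ is bounded below by a positive constant. This proves (1). Uniform convergence gives $\hat x_t\to x^*$. ∎

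### Proof of Lemma 3

(a) The function $\Psi$ is convex, nondecreasing in its first argument, and strictly increasing in its second. Let $z=\min(y_t,\min\mu_t)$. Both $\Psi(y_t-z,0)$ and $\Psi(y_t-\max\mu_t,\bar s_t)$ are at most $T_t(x_{t+1})$. Put
$$\rho=\frac{\mu_t(x_{t+1})-z}{\max\mu_t-z}\ge\frac{g_t+D_t}{C+D_t}.$$
Convexity gives $\Psi(y_t-\mu_t(x_{t+1}),\rho\bar s_t)\le T_t(x_{t+1})$. Hence $s_t(x_{t+1})\ge\rho\bar s_t$.

(b) Write $\partial_l\mu_t(x_i)=\mathbf w^T\bar{\mathbf y}_t$, where $\mathbf w=(\mathbf K_t+\Sigma_t)^{-1}\partial_l\mathbf c_t(x_i)$. Assumption 3 gives $|\partial_l\mathbf c_t(x_i)|\ge c$, so $|\mathbf w|\ge c/t$.

Condition on $f$ and on everything before the replications of step 3 of iteration $t$. Then $\mathbf w$ is fixed, and each point receives a fresh replication. So $\partial_l\mu_t(x_i)$ is Gaussian with standard deviation at least $c/(tW_t)$. By Borel–Cantelli, eventually $|\partial_l\mu_t(x_i)|\ge ct^{-4}/W_t$ for all $i\le t$ and all $l$.

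Choose a direction $l$ along $F$, so that $\partial_l\mu_t(\hat x_t)=0$. Then $|x_b-\hat x_t|\ge ct^{-4}/W_t$, and (1) gives $a:=y_t-\min\mu_t\ge e^{-Ct}$.

Put $s=s_t(x_{t+1})$. We have $\Psi(a-g_t,s)\ge T_t(\hat x_t)\ge a$. If $s=0$, this forces $g_t=0$. Otherwise
$$a\le(a-g_t)_++s\exp\big(-(a-g_t)^2/(2s^2)\big).$$
If $g_t\le2a$, this gives $g_t\le2s$. If $g_t>2a$, it gives $g_t\le s\sqrt{8\log(1/a)}$, since $s\le1$. ∎

### Proof of Lemma 4

A *chord* is a pair $I=(a,a')$ with $a<a'$. Put $u_I=z_a-z_{a'}$ and $h_I=\psi_{a'}-\psi_a$. For another chord $J=(b,b')$, write $I<J$ if $a'<b$, and set
$$M_{JI}=\frac{h_J(z_a)-h_J(z_{a'})}{|u_I||u_J|}.$$
By (2), $|M_{JI}|\le\eta$ when $I<J$.

Say that $J$ *dominates* $I$ if $z_a$ and $z_{a'}$ lie within $2|u_J|$ of both $z_b$ and $z_{b'}$. In that case the Hessian bound gives $|\nabla h_J-u_J|\le4\eta|u_J|$ on the segment $[z_a,z_{a'}]$. Hence
$$\Big|M_{JI}-\frac{u_I\cdot u_J}{|u_I||u_J|}\Big|\le4\eta.\tag{14}$$
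Call a chain $I_1<I_2<\cdots$ *expanding* if each chord dominates all earlier ones, and *contracting* if each dominates all later ones.

*Expanding chains have length at most $d$.* The unit vectors of such a chain have pairwise inner products at most $5\eta$ in absolute value. They are linearly independent, up to $d+1$ of them, when $5\eta d<1$, so there cannot be $d+1$.

*Contracting chains have length at most $C\log L$.* Chord lengths fall into $O(\log L)$ classes $(\rho^2,\rho]$, with $\rho=\eta^{2^j}$. Let $Q=\binom{d+4}{4}$, and suppose that a contracting chain has $Q+1$ chords in one class. Their endpoints lie within $2\rho$ of one point.

Replace each $h_J$ by its Taylor polynomial of degree four at that point. Each entry of their matrix $M$ changes by at most $C\rho^5/\rho^4\le C\eta$, and the new matrix has rank at most $Q$. However, (2) and (14) put it within $C\eta$ of a triangular matrix with unit diagonal and entries bounded by one. Its determinant is therefore $1+O(\eta)$, a contradiction for small $\eta$.

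*Every long sequence contains one kind of chain.* We use the recursion of Erdős and Szekeres (1935). Let $R(i,j)$ be the least length that forces a sequence of distinct points to contain an expanding chain of length $i$ or a contracting chain of length $j$. Then $R(1,j)=R(i,1)=2$.

Split a sequence into a first part of length $R(i-1,j)$, a middle point, and a last part of length $R(i,j-1)$. One of the two parts, together with the middle point, has at least half the total diameter. A chord realizing that part's diameter dominates all chords. If it comes from the last part, it extends any expanding chain in the first part. If it comes from the first part, it extends any contracting chain in the last part.

Hence $R(i,j)\le R(i-1,j)+R(i,j-1)+1$, and so $R(i,j)<3\binom{i+j-2}{i-1}$. Take $i=d+1$ and $j=\lceil C\log L\rceil+1$. ∎

### Proof of Lemma 5

We first prove a more general statement.

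**Covering claim.** *Let $k$ be large and $w\ge\log^4k$. Let $\theta_t\in[e^{-k},1]$ be nonincreasing on $\mathbb I_k$, with*
$$\theta_t\theta_{t'}\ge\varepsilon_{t'}e^{2\log^3k}\qquad\text{whenever }t+w\le t'.\tag{15}$$
*Then there are at most $C\log^dk$ centers such that, for all but $Cw\log^dk$ times $t\in\mathbb I_k$ with $g_t\le\theta_k^4$, the point $\hat x_t$ is within $\theta_t$ of a center.*

Scan these times backwards. Select $t$ if it precedes every previously selected $t'$ by at least $w$, and $|\hat x_t-\hat x_{t'}|\ge\theta_t$ for each of them. Use the selected $\hat x_t$ as centers. An unselected time either lies less than $w$ before a selected time or has $\hat x_t$ within $\theta_t$ of a center. It remains to count the selected times. If $F$ is a vertex, there is at most one.

For selected $a<b<b'$, (1) gives $|x_{a+1}-\hat x_a|\le C\theta_k^2$. Using (13), (15) and $\|\mu_{b'}-\mu_b\|_{C^1}=o(1)$, we obtain, uniformly,
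$$|(\mu_{b'}-\mu_b)(\hat x_a)|\le2\varepsilon_be^{\log^3k}+o(\theta_k^2)=o(\theta_a\theta_b).$$
For selected $a<a'<b<b'$, we also have $\theta_{a'}\le\theta_a\le|\hat x_a-\hat x_{a'}|$ and $\theta_b\le|\hat x_b-\hat x_{b'}|$. Choose linear coordinates on $F$ in which the Hessian of $f$ at $x^*$ is the identity. The preceding estimates give (2), and Lemma 2 gives the other hypotheses of Lemma 4, with $L=2k$. This proves the claim.

Now take $w=\log^4k$ and $\theta_t=e^{-c\ell}$, with $c\le1/10$ so small that (15) holds for all $\ell\le10k$. By (1), each nonexceptional point $x_{t+1}$ is within $Ce^{-c\ell}$ of a center. Give each exceptional point its own ball. Applying (11) to every ball proves (3). ∎

### Proof of Lemma 6

Call $t\in\mathbb I_k$ *greedy* if $g_t\le e^{-10k}$.

*Step 1: clusters.* Apply the covering claim with $w=k^{0.8}$ and $\theta_t=\varepsilon_t^{1/2}e^{-k^{0.75}}$. Condition (15) holds because $\varepsilon_t/\varepsilon_{t'}\ge e^{cw}$ when $t+w\le t'$.

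Cut $\mathbb I_k$ into blocks of length about $k^{0.7}$. Group the nonexceptional greedy times by block and by center, which gives $O(k^{0.3}\log^dk)$ groups. Discard the exceptional times and the first $2k^{0.6}$ members of each group. This removes fewer than $k^{0.95}$ times.

Let $t$ be a remaining regular time, and let $a$ be the first member of its group. We must show that $D_t\ge e^{-2k}$. Since $a$ and $t$ share a block,
$$\theta_a^2\le\varepsilon_te^{-k^{0.75}}.\tag{16}$$

*Step 2: many points stay lucky, whatever OCBA does.* Put $\Lambda=k^{1.02}$ and $\beta=1/\log k$. Call point $i$ *lucky at scale $n$* if
$$\bar\xi_i(N)\le-\beta/\sqrt N\quad\text{for every integer }N\in[n/\Lambda,n].$$
Brownian motion stays negative on $[1,\Lambda]$ with probability $\pi^{-1}\arcsin\Lambda^{-1/2}$. The shift $u\mapsto\beta\min(u,\sqrt u)$ has Cameron–Martin norm at most one. Brownian scaling, the Cameron–Martin formula and Hölder's inequality with exponent $1.01$ show that a given row of noise variables is lucky with probability at least $c\Lambda^{-0.505}\ge k^{-0.52}$.

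For fixed $k$ and $a$, let $\tau_1<\tau_2<\cdots$ be the greedy times $\tau\ge a$ with $|\hat x_\tau-\hat x_a|\le2\theta_a$. These are stopping times for the filtration generated by $f$ and the complete rows $(\xi_{ij})_j$, $i\le\tau$. The rows numbered $\tau_j+1$ are therefore independent copies of a standard normal sequence. If the list ends, complete it with auxiliary independent rows.

By Chernoff's bound, at least $k^{0.07}$ of the first $\lfloor k^{0.6}\rfloor$ such rows are lucky at scale $n$, except with probability $e^{-k^{0.07}}$. By Borel–Cantelli, for large $k$ this holds simultaneously for all $a\in\mathbb I_k$ and all $n=2^j$ with $j\le2k$.

Return to the time $t$ of Step 1, and take $n=2^j\in[W_t,2W_t)$. All members of its group are among the $\tau_j$. So the first $\lfloor k^{0.6}\rfloor$ points $x_{\tau_j+1}$ were present at the balanced iteration that makes $t$ regular. Each of them satisfies
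$$n\ge N_{i,t}\ge\kappa2^{-\sqrt{\log k}}B_t/k\ge n/\Lambda.$$
We obtain a set $\mathcal J$ of at least $k^{0.07}$ indices with
$$\bar y_{i,t}\le f(x_i)-\beta\sigma_i/\sqrt{N_{i,t}}.\tag{17}$$

For $i\in\mathcal J$, we have $|x_i-\hat x_{i-1}|\le Ce^{-5k}\le\theta_a^2$ and $|\hat x_{i-1}-\hat x_t|\le4\theta_a$. Both $\hat x_{i-1}$ and $\hat x_t$ lie in $F$, along which $\mu_t$ is stationary at $\hat x_t$. Hence
$$\mu_t(x_i)\le\min\mu_t+C\theta_a^2.\tag{18}$$

*Step 3: the metamodel is much more accurate than one of these sample means.* For $i,j\in\mathcal J$, let $A_{ij}=\sqrt{N_{i,t}N_{j,t}}\,K(x_i,x_j)/(\sigma_i\sigma_j)$. By (7) with $j=2$, the matrix $A$ is a sum of two positive semidefinite matrices. One has rank at most $d+1$. The other has trace at most $CW_t\theta_a^4$, which is at most one by (16).

Dropping the data outside $\mathcal J$ can only increase the kriging variance. Thus
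$$\sum_{i\in\mathcal J}\frac{N_{i,t}\,v_t(x_i)^2}{\sigma_i^2}\le\operatorname{tr}\big(A(\mathrm{Id}+A)^{-1}\big)\le d+2.$$
Some $i\in\mathcal J$ therefore has $v_t(x_i)\le Ck^{-0.035}\sigma_i/\sqrt{N_{i,t}}$. For this $i$, (5) gives $|\mu_t(x_i)-f(x_i)|\le\tfrac12\beta\sigma_i/\sqrt{N_{i,t}}$. Combining this with (16)–(18),
$$y_t\le\bar y_{i,t}\le\min\mu_t+C\theta_a^2-c\beta\varepsilon_t\le\min\mu_t-e^{-2k}.\qquad∎$$

### Proof of Lemma 7

*Step 1: exploitation is rare.* Take $\ell=2^j\sqrt m\le10k$, with $j\ge0$. If $t\in\mathbb I_k$ and $e^{-2\ell}<g_t\le e^{-\ell}$, Lemma 3(a) and (10) give $s_t(x_{t+1})\ge c\lambda_{k+1}e^{-2\ell}$. By (3) and (9), all these classes together contain $k^{1/2+o(1)}$ times at most.

Likewise, (3) with $\ell=10k$ shows that only polylogarithmically many times have $g_t\le e^{-10k}$ and $D_t\ge e^{-2k}$. Lemma 6 bounds the remaining regular times. Sum over dyadic windows and add the nonregular times of Lemma 1. This proves the first claim.

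*Step 2: a lower bound on a determinant.* Let $E$ consist of the indices $i\le k$ with $g_{i-1}>e^{-\sqrt m}$, omitting a fixed number of early ones. Then $n=|E|=k-o(k/\log k)$. Let $\Delta$ be the square root of their Gram determinant. By Lemma 3(a), (9) and (10),
$$\Delta\ge\prod_{i\in E}ce^{-\sqrt m}\lambda_i\ge e^{-o(km)}\lambda_k^{k-n}\prod_{j\le n}\lambda_j=e^{-o(km)}\prod_{j\le n}\lambda_j.\tag{19}$$

*Step 3: products of polynomials.* We need the following inequality of a classical type. For $0<\rho\le1$,
$$\|p\|_\infty\|q\|_\infty\le(2/\rho)^{\deg q}\,e^{C\sqrt\rho\,\deg(pq)}\,\|pq\|_\infty.\tag{20}$$
Restrict to the segment from a maximizer of $|p|$, at $z=0$, to a maximizer of $|q|$, at $z=1$. On the circle $|z|=\rho$, the mean of $\log|p|$ is at least $\log|p(0)|$. For each root $z_0$ of $q$, the mean of $\log|z-z_0|$ is $\log\max(\rho,|z_0|)\ge\log(\rho|1-z_0|/2)$. The Bernstein–Walsh inequality for $[0,1]$ bounds $|pq|$ on the circle by $e^{C\sqrt\rho\deg(pq)}\|pq\|_\infty$. These three facts give (20).

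*Step 4: failure of (4) contradicts (19).* Suppose that, for arbitrarily large $k$, some $p$ has degree at most $(1-\eta)m$, norm $\|p\|_\infty=1$, and $|p(x_i)|<e^{-\gamma m}$ for all $i\le k$. By (20), there is a fixed $\zeta\in(0,\eta)$ such that
$$\|pq\|_\infty\ge e^{-\gamma m/2}\|q\|_\infty\qquad\text{whenever }\deg q\le\zeta m.$$
Choose $\zeta'>0$ with $(1+\zeta')^d<1+\zeta^d/2$. Equip
$$\mathcal V_0=\{Gq:\deg q\le(1+\zeta')m\}\ \supset\ \mathcal V_1=\{Gpq:\deg q\le\zeta m\}$$
with the $L^2(\omega)$ norm. Let $\Pi$ be the $H$-orthogonal projection onto $\mathcal V_0$. Let $R:H\to\mathbb R^E$ be evaluation at the points of $E$, so that $\Delta$ is the product of its singular values.

Factor $R=R_2R_1$ through $\mathcal V_0\oplus H$, where
$$R_1u=(\Pi u,\lambda_ku),\qquad R_2(v,u)=Rv+\lambda_k^{-1}R(\mathrm{Id}-\Pi)u.$$
On the $n$-dimensional space $(\ker R)^\perp$, the $j$th singular value of $R_1$ is at most $\lambda_j+\lambda_k\le2\lambda_j$. By (7) and (9), $\|R(\mathrm{Id}-\Pi)\|\le\lambda_ke^{-\gamma m}$. With (8), this gives $\|R_2\|\le Ck$. For $v=Gpq\in\mathcal V_1$,
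$$|Rv|\le\sqrt k\,e^{-\gamma m}\|q\|_\infty\le Cke^{-\gamma m/2}\|v\|_{L^2(\omega)}.$$
Thus $R_2$ has norm at most $Cke^{-\gamma m/2}$ on $\mathcal V_1\oplus H$. This subspace has codimension $((1+\zeta')^d-\zeta^d+o(1))k$. So at least $\zeta^dk/3$ of the $n$ singular values of $R_2$ are at most $Cke^{-\gamma m/2}$.

Horn's inequality for products of singular values now gives
$$\Delta\le(Ck)^n\,e^{-\gamma\zeta^dkm/6}\prod_{j\le n}\lambda_j .$$
Since $\log k=o(m)$, this contradicts (19). ∎

### Proof of Theorem 1

We use the following theorem of Berman et al. (2011). Consider sets of $Q=\binom{M+d}{d}$ points of $\mathbb X$, with $M\to\infty$. Suppose that their Vandermonde determinants for degree $M$ are, in absolute value, at least $e^{-o(MQ)}$ times the maximum over $\mathbb X$. Then their empirical measures converge to the pluripotential equilibrium measure of $\mathbb X$. For the cube this measure is $\omega$, by the product formula of Błocki (2000).

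Fix $\eta\in(0,1)$ and put $M=\lfloor(1-\eta)m\rfloor$. Among the first $k$ design points, choose $Q$ that maximize the absolute Vandermonde determinant. This determinant is nonzero by (4). By maximality, the Lagrange polynomials of the chosen points are bounded by one on the design. By (4), they are bounded by $e^{o(m)}$ on $\mathbb X$.

Any other Vandermonde determinant is therefore larger by a factor of at most $Q!\,e^{o(mQ)}=e^{o(MQ)}$. So the chosen points have limiting distribution $\omega$. Since $Q/k\to(1-\eta)^d$, every weak limit of the empirical measures of the design dominates $(1-\eta)^d\omega$. Let $\eta\to0$. ∎

### Proof of Theorem 2

Fix a small $\eta>0$, and let $u$ satisfy the constraint in (6) at time $k$. By (13), $|u(x_i)|\le\varepsilon_ke^{o(m)}$ for $i\le k'=\lfloor k-\log^3k\rfloor$. By (7), (9) and Cauchy's estimates,
$$u=Gp+u',\qquad\deg p\le(1-2\eta)m,\qquad\|u'\|_{C^1}\le\lambda_k^{1-3\eta}.$$
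Apply (4) at time $k'$ to $p$, and then Markov's inequality for its derivatives. This gives
$$\|u\|_{C^1}\le e^{o(m)}\big(\varepsilon_k+\lambda_k^{1-3\eta}\big).\tag{21}$$
By (6), the right side bounds $\bar v_k$ and the posterior standard deviation of every first derivative.

Conversely, every design satisfies $\bar v_k\ge\bar s_k\ge\lambda_{k+1}$. Taking $u$ proportional to $K(\cdot,x)$ in (6) also gives $\bar v_k^2\ge(1+W_k/\underline\sigma^2)^{-1}$.

For $d=1$ we have $m=k$, and the term $\varepsilon_k$ dominates in (21). For $d\ge2$ we have $m\log m=o(k)$, and the other term dominates. Letting $\eta\to0$ and using (9) and $k\sim\log_2W_k$ proves the formula for $\bar v_k$.

Finally, $\mu_k$ is stationary along $F$ at $\hat x_k$, so Lemma 2 gives
$$|\hat x_k-x^*|\le C|\nabla(f-\mu_k)(\hat x_k)|.$$
Given the data, this gradient is centered Gaussian, with standard deviations bounded by (21). By Borel–Cantelli, its norm is eventually at most $C\sqrt{\log k}$ times that bound. ∎

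### Proof of Theorem 3

By Lemma 3(b) and (11), only $O(\log^dk)$ times in $\mathbb I_k$ have $g_t>e^{-1}$. For $\ell=2^j\le k$, the times with $e^{-2\ell}<g_t\le e^{-\ell}$ have $s_t(x_{t+1})\ge ce^{-2\ell}/\sqrt k$. By (3), each such class has $O(\log^{2d+4}k)$ members.

Hence all but $O(\log^{2d+5}k)$ times in $\mathbb I_k$ have $g_t\le e^{-k}$. Summing over dyadic windows, and using (1) and $\hat x_t\to x^*$, proves the first claim. Lemma 5 with $\ell=k$ also shows that *all* points $x_{t+1}$ with $t\in\mathbb I_k$ are covered by $O(\log^{2d+5}k)$ balls of radius $e^{-ck}$.

We now construct a function that the data cannot detect. Put $k_0=k^{d/(d+1)}$. By counting dimensions, there is a polynomial $p$ of degree $O(k^{1/(d+1)})$, with $\|p\|_\infty=1$, that vanishes at every $x_i$ with $i\le k_0+1$.

Consider the windows $\mathbb I_{k'}$ with $k'=k,\lfloor k/2\rfloor,\dots$ and $k'\ge k_0$. For each of their covering balls, with center $z$, take the factor $(x^{(1)}-z^{(1)})^{\lceil Ck/k'\rceil}$. Choose $C$ so that this factor is at most $e^{-2k}$ in absolute value on its ball. Let $q$ be the product of all these factors. Then
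$$M:=\deg(pq)\le Ck^{1/(d+1)}\log^{2d+5}k,\qquad|pq(x_i)|\le2^Me^{-2k}\quad(i\le k).$$
Since $q$ is monic and univariate, $\|q\|_\infty\ge2^{-M}$. So (20) with $\rho=1$ gives $\|pq\|_\infty\ge C^{-M}$. Also $\|pq\|_\infty\le2^M$.

The function $u=Gpq$ therefore satisfies $\|u\|_\infty\ge C^{-M}$ and, by (8), $\|u\|_H\le C^M\sqrt{M!}$. Moreover,
$$\sum_iN_{i,k}\,u(x_i)^2/\sigma_i^2\le C2^k4^Me^{-4k}\le1.$$
By (6), $\log(1/\bar v_k)\le CM\log M$. Since $k\sim\log_2W_k$, this is the second claim. ∎
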